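# On the Limits of Majorities of Distinct Parities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Boolean function is the sign of an integer combination of parities. In 1995, Mayoraz asked whether the coefficients can always be taken in $\{-1,0,+1\}$, so that every Boolean function would be a majority of distinct parities. This paper studies the least bound $H(n)$ on the coefficients that suffices for all functions of $n$ arguments, with no restriction on the degree or on the number of terms.

The answer to the question is negative, by an exponential margin: up to polynomial factors, $(3/2)^{n/2}\le H(n)\le(3/2)^{2n/3}$. A counterexample exists with 37 arguments, some functions need exponentially many exponentially large coefficients, and an explicit function of $v$ arguments needs a coefficient of size $v^{1/2-o(1)}$. In contrast, coefficients bounded by an absolute constant suffice for almost all functions.

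## 1 Introduction

Let $\mathbb B=\{-1,+1\}$. For $\alpha\subseteq\{1,\dots,n\}$, let $\chi_\alpha(b)=\prod_{i\in\alpha}b_i$ be the parity of the arguments in $\alpha$. A polynomial $P=\sum_\alpha c_\alpha\chi_\alpha$ *sign-represents* a function $f:\mathbb B^n\to\mathbb B$ if

$$f(b)P(b)>0\qquad\text{for all } b\in\mathbb B^n. \tag{1}$$

When the $c_\alpha$ are integers, (1) describes a majority vote in which $\chi_\alpha$, or its negation, votes $|c_\alpha|$ times. The *height* of $f$ is the least possible value of $\max_\alpha|c_\alpha|$, and $H(n)$ is the largest height of a function of $n$ arguments. Thus $H(n)$ determines the integer precision that a threshold unit, connected to all the parities, needs in order to realize every function.

In his study of networks with weights in $\{-1,0,+1\}$, Mayoraz [12] raised the following question, and verified by computer that the answer is positive for $n\le5$.

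> Is every Boolean function the sign of a polynomial with coefficients in $\{-1,0,+1\}$?

Such ternary polynomials have recently reappeared in logic synthesis [14].

The known lower bounds on coefficients are of two kinds. Some concern the number of terms or the sum $\sum_\alpha|c_\alpha|$ [2, 6]. These cannot show that $H(n)$ is unbounded, because the sum can always be made $O(2^n)$ (remark 2.2). Others force large coefficients, but only under a restriction on the degree [1, 8, 16]. To our knowledge, no lower bound above 1 was known for $H(n)$.

As for upper bounds, the Fourier expansion gives $H(n)\le2^n$, and Spencer's discrepancy theorem [18] readily improves this to $O(2^{n/2})$. Oztop and Asada [13] bound the coefficients of representations with at most $\frac34 2^n$ terms; their general bound is doubly exponential.

We prove that, for positive constants $c$ and $C$,

$$c\,n^{-5/4}\,(3/2)^{n/2}\ \le\ H(n)\ \le\ C\,n^{1/3}\,(3/2)^{2n/3}. \tag{2}$$

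For large $n$, the required precision is therefore between $0.29n$ and $0.39n$ bits. The lower bound answers Mayoraz's question, and the upper bound is exponentially smaller than the one given by discrepancy theory. Both depend on divisibility properties of integer polynomials that vanish on part of the cube.

Five sections follow. Section 2 fixes the notation and recalls the tools. The lower bound and an explicit counterexample are given in section 3, and the upper bound in section 4. Section 5 shows that almost all functions have bounded height. The last section lists the questions left open.

## 2 Integer polynomials and their height

Throughout, $N=2^n$, and $\operatorname{sgn}(x)$ is $+1$ if $x>0$ and $-1$ otherwise. The uniform average over the cube is denoted by $\mathbf E$. A function $w:\mathbb B^n\to\mathbb R$ is identified with the polynomial $\sum_\alpha\hat w(\alpha)\chi_\alpha$, where $\hat w(\alpha)=\mathbf E[w\chi_\alpha]$. We write $\|\hat w\|_1=\sum_\alpha|\hat w(\alpha)|$ and $\|\hat w\|_\infty=\max_\alpha|\hat w(\alpha)|$. Since the parities are orthonormal,

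$$\mathbf E[\psi P]\le\|\hat\psi\|_1\,\|\hat P\|_\infty\qquad\text{and}\qquad\|\hat P\|_\infty\le\mathbf E|P|. \tag{3}$$

**Definition 2.1** An *integer polynomial* is a function $P$ whose coefficients $\hat P(\alpha)$ are all integers. The *height* $\operatorname{ht}(f)$ is the minimum of $\|\hat P\|_\infty$ over the integer polynomials that sign-represent $f$.

A product of parities is a parity, so the integer polynomials form a ring.

**Remark 2.1** Allowing ties or a free threshold costs only one more argument in a lower bound. Suppose that $b_{n+1}f(b)=\operatorname{sgn}(w_0+P'(b,b_{n+1}))$ for some real $w_0$ and some integer polynomial $P'$. Then $\frac12\big(P'(b,1)-P'(b,-1)\big)$ sign-represents $f$, and its coefficients are among those of $P'$. Hence $\|\hat P'\|_\infty\ge\operatorname{ht}(f)$.

We use the Hoeffding–Azuma inequality in the following form. If $|X_i|\le a_i$, and the $X_i$ are independent or are martingale differences, then their sum exceeds its expectation by $t$ or more with probability at most $\exp(-t^2/(2\sum a_i^2))$.

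The next lemma is the sampling argument of Maurey [15] and of Bruck and Smolensky [3].

**Lemma 2.1** Let $\|\hat w\|_1\le a$. There is a random function $w'$, which is an average of $k$ terms from $\{0\}\cup\{\pm a\chi_\alpha\}$, such that for every point $b$ and every $t>0$,
$$\Pr\big[\,|w'(b)-w(b)|\ge t\,\big]\le2e^{-kt^2/(2a^2)}.$$

**Proof:** Independently, take each term equal to $a\operatorname{sgn}(\hat w(\alpha))\chi_\alpha$ with probability $|\hat w(\alpha)|/a$, and equal to 0 with the remaining probability. Each term has expectation $w$, and Hoeffding's inequality applies. △

We also need Spencer's theorem [18], in the rounding form that follows from [11].

**Proposition 2.2** There is an absolute constant $K$ with the following property. For every $N\times N$ matrix $U$ with entries in $[-1,1]$ and every $y\in\mathbb R^N$, some $c\in\mathbb Z^N$ satisfies $\|c-y\|_\infty\le1$ and $\|U(c-y)\|_\infty\le K\sqrt N$.

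**Remark 2.2** Take $U=(\chi_\alpha(b))$ and $y=(K+1)\sqrt N\,\hat f$. The resulting integer polynomial sign-represents $f$, with $\max|c_\alpha|=O(\sqrt N)$ and $\sum c_\alpha^2=O(N)$. So the *average* size of a coefficient can always be kept bounded.

## 3 Functions of exponential height

**Proposition 3.1** Let $n\ge36$, $d=\lfloor(n+1)/3\rfloor$ and $\rho=2^{-d}\binom nd$. Let $h$ be a positive integer with
$$200\,n(n+1)\,h^2\le\rho. \tag{4}$$
Then some $f:\mathbb B^n\to\mathbb B$ has $\operatorname{ht}(f)>h$. More precisely, for every integer polynomial $P$ that sign-represents $f$, there is a real function $\psi$ with
$$f\psi\ge0\qquad\text{and}\qquad\mathbf E[\psi P]>h\,\|\hat\psi\|_1. \tag{5}$$

The function $f$ will be a symmetric threshold function, modified on one layer of the cube. Outside this layer, a polynomial with small coefficients and the correct signs can behave in only a limited number of ways. Its values outside the layer determine its values on the layer modulo a large power of two. It can therefore follow an unforeseen sign pattern on the layer only by taking very large values.

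Two lemmas make this precise.

**Lemma 3.2** Let $n\ge4$ and let $L$ be a positive integer. Fewer than $\exp(4L^2(n+1)^2)$ integer polynomials $Q$ satisfy $Q\ge0$ and $\mathbf EQ\le L$.

**Proof:** The mean $\mu=\mathbf EQ=\hat Q(\emptyset)$ is an integer in $[0,L]$, and $\mu=0$ only for $Q=0$.

If $\mu>0$, draw $s=\lfloor8L^2\ln(2N)\rfloor+1$ independent points $b^1,\dots,b^s$ from the distribution $Q/(N\mu)$. Each variable $\mu\chi_\alpha(b^j)$ lies in $[-L,L]$ and has expectation $\hat Q(\alpha)$. Hence
$$\Pr\Big[\,\Big|\frac\mu s\sum_j\chi_\alpha(b^j)-\hat Q(\alpha)\Big|\ge\frac12\Big]\le2e^{-s/(8L^2)}<\frac1N.$$
For some choice of the points, all the coefficients of $Q$ are therefore recovered from $(\mu,b^1,\dots,b^s)$ by rounding to the nearest integer.

The number of polynomials is thus at most $(L+1)N^s\le(2N)^s$. Finally,
$$s\ln(2N)\le3.85L^2(n+1)^2+0.7(n+1)<4L^2(n+1)^2.\qquad\triangle$$

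For any $0\le d<n$, let $A$ be the set of the $m=\binom nd$ points with exactly $d$ negative components, and let
$$\ell(b)=b_1+\dots+b_n-(n-2d).$$
The integer polynomial $\ell$ takes even values, vanishes exactly on $A$, and has $\|\hat\ell\|_1\le2n$.

**Lemma 3.3** Let $n\ge4$ and let $L$ be a positive integer. There is a family $\mathcal S$ of fewer than $\exp(4L^2(n+1)^2)$ functions $A\to\mathbb B$ with the following property. For every integer polynomial $P$ with $\ell P\ge0$ and $\mathbf E[\ell P]\le L$, there is $\sigma\in\mathcal S$ such that, for all $b\in A$,
$$\operatorname{sgn}P(b)\ne\sigma(b)\quad\Longrightarrow\quad|P(b)|\ge2^{n-d-1}.$$

**Proof:** Sort these polynomials into classes according to the product $\ell P$. Lemma 3.2 bounds the number of classes. The difference $D$ of two members of a class is an integer polynomial that vanishes outside $A$.

Fix $b\in A$, and let $\Gamma$ be the subcube obtained by fixing the $d$ negative components of $b$. Then $\Gamma\cap A=\{b\}$, so $D(b)$ is the sum of $D$ over $\Gamma$. The sum of a parity over $\Gamma$ is $0$ or $\pm2^{n-d}$. Hence $2^{n-d}$ divides $D(b)$.

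All members of a class therefore have the same residue modulo $2^{n-d}$ at $b$. Let $r(b)$ be its representative in $(-2^{n-d-1},2^{n-d-1}]$, and associate $\sigma=\operatorname{sgn}r$ with the class. If $|P(b)|<2^{n-d-1}$, then $P(b)=r(b)$, and so $\operatorname{sgn}P(b)=\sigma(b)$. △

Related arguments are known for Boolean functions with few non-zero Fourier coefficients. Haviv and Regev [9] count such functions by sampling, and Gopalan et al. [7] prove a divisibility property of their coefficients. We can now establish proposition 3.1.

**Proof:** Let $\mathcal S$ be given by lemma 3.3 with $L=2nh$. Let $M=2^k$ satisfy
$$256\,n^2(n+1)^2h^2\le M<512\,n^2(n+1)^2h^2.$$
Then $|\mathcal S|<e^{M/16}$. For $n\ge36$ we have $2.56\,n(n+1)\le2^d$, so (4) also gives $M\le2^d\rho=m$.

We first map $A$ almost evenly into $\mathbb B^k$ by linear hashing [4]. Let the $k$ components of $\pi:\mathbb B^n\to\mathbb B^k$ be independent, uniformly chosen parities. Two distinct points have the same image with probability $1/M$. We can thus fix $\pi$ so that the numbers $a_y=|A\cap\pi^{-1}(y)|$ satisfy
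$$\sum_ya_y^2\le m+\frac{m^2}M\le\frac{2m^2}M.$$

Next, let $g:\mathbb B^k\to\mathbb B$ be uniformly random. For a fixed $\sigma\in\mathcal S$, the sum $\sum_{b\in A}\sigma(b)g(\pi(b))$ has the form $\sum_yt_yg(y)$ with $|t_y|\le a_y$. It is at least $m/2$ with probability at most $e^{-M/16}$. We can thus fix $g$ so that $g\circ\pi$ differs from every $\sigma\in\mathcal S$ on at least $m/4$ points of $A$.

Define
$$\varphi=\ell+g\circ\pi,\qquad f=\operatorname{sgn}\varphi.$$
The values of $\varphi$ are odd, so $|\varphi|\ge1$. The function $f$ equals $g\circ\pi$ on $A$ and $\operatorname{sgn}\ell$ elsewhere. In particular, $f\ell\ge0$ and $f\varphi\ge0$.

A parity composed with $\pi$ is a parity, and $\|\hat g\|_1\le\sqrt M$ by Parseval's identity. Hence
$$\|\hat\varphi\|_1\le2n+\sqrt M<24\,n(n+1)h.$$

Let $P$ be an integer polynomial that sign-represents $f$. Then $\ell P\ge0$, and there are two cases.

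- If $\mathbf E[\ell P]>2nh$, then (5) holds with $\psi=\ell$.
- Otherwise, lemma 3.3 applies to $P$. Since $\operatorname{sgn}P=g\circ\pi$ on $A$, we have $|P|\ge2^{n-d-1}$ on at least $m/4$ points. Therefore
$$\mathbf E[\varphi P]\ge\mathbf E|P|\ge\frac m4\,2^{-d-1}=\frac\rho8\ge25\,n(n+1)h^2>h\,\|\hat\varphi\|_1,$$
and (5) holds with $\psi=\varphi$.

In both cases, (3) gives $\|\hat P\|_\infty>h$. △

**Corollary 3.4** $H(n)=\Omega\big(n^{-5/4}(3/2)^{n/2}\big)$. Moreover, some Boolean function of 37 arguments is not of the form $\operatorname{sgn}(w_0+\sum_\alpha c_\alpha\chi_\alpha)$ with $w_0\in\mathbb R$ and all $c_\alpha\in\{-1,0,+1\}$.

**Proof:** The number $(2/3)^n\rho$ is the largest probability of the binomial distribution with parameters $n$ and $1/3$. It is thus of order $n^{-1/2}$, and the first claim follows by taking the largest $h$ allowed by (4).

For $n=36$,
$$\rho=1\,251\,677\,700/4096>305\,000>200\cdot36\cdot37.$$
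So (4) holds with $h=1$, and remark 2.1 gives the second claim. △

One might hope to save the ternary representation by exempting a few coefficients from the bound. This is not possible either.

**Corollary 3.5** Let $n$ and $h$ be as in proposition 3.1, and let $r\ge1$. There is a function of $n+2r$ arguments for which every sign-representing integer polynomial has more than $2^{r-1}$ coefficients of absolute value greater than $h'=2^{-2r-1}h$.

For $r=\lfloor n/10\rfloor$ and the largest admissible $h$, both quantities are exponential in the number of arguments.

**Proof:** Let $f$ be given by proposition 3.1. Let $I:\mathbb B^{2r}\to\mathbb B$ be the inner product function modulo 2, whose coefficients are all $\pm2^{-r}$. Suppose that an integer polynomial $P'$ sign-represents $f(b)I(y)$ and has at most $2^{r-1}$ coefficients of absolute value greater than $h'$. Then
$$P(b)=2^r\,\mathbf E_y[I(y)P'(b,y)]$$
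is an integer polynomial that sign-represents $f$.

Take any $\psi$ with $f\psi\ge0$, and put $G(y)=\mathbf E_b[\psi(b)P'(b,y)]$. Since $IG\ge0$,
$$\mu:=\mathbf E|G|=\mathbf E[IG]\le2^{-r}\|\hat G\|_1.$$
The $4^r$ coefficients of $G$ are at most $\mu$ in absolute value. All but at most $2^{r-1}$ of them are also at most $h'\|\hat\psi\|_1$. Thus $\mu\le\mu/2+2^rh'\|\hat\psi\|_1$. It follows that $\mathbf E[\psi P]=2^r\mu\le h\|\hat\psi\|_1$, which contradicts (5). △

The function of proposition 3.1 is obtained by a random choice. An explicit example results from turning the random bits into arguments. Let $k\ge2$, let $b\in\mathbb B^{2k}$, and let $z$ have one component $z_\alpha\in\mathbb B$ for each $\alpha\subseteq\{1,\dots,k\}$. Define the following function of $v=2^k+2k$ arguments:
$$F(b,z)=\operatorname{sgn}\Big(2^k(b_1+\dots+b_{2k})+\sum_{\alpha\subseteq\{1,\dots,k\}}z_\alpha\chi_\alpha(b)\Big).$$

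**Proposition 3.6** $\operatorname{ht}(F)=\Omega\big(\sqrt v/\log^{5/2}v\big)$.

**Proof:** Put $n=2k$, $d=k$, $M=2^k$ and $G_z=\sum_\alpha z_\alpha\chi_\alpha$, so that $F=\operatorname{sgn}(M\ell+G_z)$. Let $P$ be an integer polynomial that sign-represents $F$, let $h=\|\hat P\|_\infty$, and let $P_z=P(\cdot,z)$.

Since $|G_z|\le M$, we have $\ell P\ge0$, and (3) gives $\mathbf E[\ell P]\le nh$. By Markov's inequality, the set $Z$ of those $z$ for which $\mathbf E_b[\ell P_z]\le16nh$ has probability at least $15/16$. Let $\mathcal S$ be given by lemma 3.3 with $L=16nh$, and put
$$X(z)=\sum_{b\in A}|G_z(b)|,\qquad Y(z)=\max_{\sigma\in\mathcal S}\Big|\sum_{b\in A}\sigma(b)G_z(b)\Big|.$$

For $z\in Z$, let $\sigma\in\mathcal S$ correspond to $P_z$. At the points of $A$ where $\sigma G_z<0$, we have $|P_z|\ge M/2$. The sum of $|G_z|$ over these points is at least $(X-Y)/2$. The product $(M\ell+G_z)P$ is non-negative everywhere, so by (3),
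$$(n+1)Mh\ \ge\ \mathbf E_{b,z}[(M\ell+G_z)P]\ \ge\ \frac M{4N}\big(\mathbf E_z[X\mathbf 1_Z]-\mathbf E_zY\big). \tag{6}$$

For fixed $b$, the value $G_z(b)$ is a sum of $M$ independent signs. Its second moment is $M$ and its fourth moment is at most $3M^2$, so Hölder's inequality gives $\mathbf E_z|G_z(b)|\ge\sqrt{M/3}$. By the Cauchy–Schwarz inequality, the complement of $Z$ contributes at most $\sqrt M/4$ to this expectation. As $m\ge N/\sqrt{2n}$,
$$\mathbf E_z[X\mathbf 1_Z]\ge0.3\,m\sqrt M\ge0.2\,N\sqrt{M/n}.$$

Each sum in the definition of $Y$ is a linear form in $z$. By Parseval's identity, its coefficient vector has Euclidean norm at most $\sqrt{Nm}\le N$. The standard bound on the maximum of subgaussian variables gives
$$\mathbf E_zY\le N\sqrt{2\ln(2|\mathcal S|)}\le46\,N\,n(n+1)h.$$
Substituting in (6), we obtain $50\,n(n+1)h\ge0.2\sqrt{M/n}$, which is the claim. △

## 4 A universal upper bound

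The base $3/2$ arose in the previous section from one particular layer of the cube. It also governs a construction that works for every function.

**Proposition 4.1** $H(n)=O\big(n^{1/3}(3/2)^{2n/3}\big)$.

The proof requires a bound on how finely an integer polynomial can be adjusted on a given set of points, without changing it elsewhere. Let $b^1,\dots,b^T$ be distinct points. Denote by $q_i$ the least positive value taken at $b^i$ by an integer polynomial that vanishes outside $\{b^1,\dots,b^i\}$, and let $B_i$ be a polynomial that attains it.

These are well defined, since $\sum_\alpha\chi_\alpha(b^i)\chi_\alpha$ equals $N$ at $b^i$ and 0 elsewhere. Note that $q_i$ depends only on $b^1,\dots,b^i$.

**Lemma 4.2** For every sequence of distinct points, $\sum_iq_i\le3^n$ and $\sum_iq_i^2\le5^n$.

**Proof:** We may extend the sequence to all $N$ points. If an integer polynomial vanishes outside $\{b^1,\dots,b^i\}$, its value at $b^i$ is a multiple of $q_i$, and can be cancelled by an integer multiple of $B_i$. So $B_1,\dots,B_N$ is a basis of the integer polynomials over $\mathbb Z$. The matrix $B=(B_j(b^i))$ is triangular, with diagonal $q_1,\dots,q_N$.

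The products $\prod_{i\in\alpha}(1-b_i)$ form another basis. Such a product equals $2^{|\alpha|}$ if $b_i=-1$ for all $i\in\alpha$, and 0 otherwise. The matrix of their values is therefore $UD$, where $D=\operatorname{diag}(2^{|\alpha|})$ and $U$ is the inclusion matrix of subsets, which has determinant $\pm1$. Hence $B=UDV$ for some integer matrix $V$ of determinant $\pm1$.

By the Cauchy–Binet formula, every $j\times j$ minor of $B$ is an integer combination of $j\times j$ minors of $D$. It is thus divisible by the product of the $j$ smallest diagonal entries of $D$. The product of the $j$ smallest $q_i$ is such a minor, so it is at least as large as that product. Equality holds for $j=N$.

This means that the vector $(\ln q_i)$ is majorized by the vector $(\ln2^{|\alpha|})$. Karamata's inequality for the convex function $e^{tx}$ gives
$$\sum_iq_i^t\le\sum_\alpha2^{t|\alpha|}=(1+2^t)^n,$$
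and we take $t=1$ and $t=2$. △

To prove proposition 4.1, we select difficult points one at a time, until $f$ has a large margin on the remaining ones. The selection follows boosting and the hard-core lemma [5, 10], with the hyperbolic cosine potential of [17]. The difference is that the step sizes are imposed: they are the numbers $q_i$.

**Proof:** Fix $f$ and $\gamma>0$. Put
$$\Lambda=\ln(2N),\qquad\eta=\sqrt{2\Lambda}\,(4/5)^{n/2},\qquad\Delta=\sqrt{2\Lambda}\,(5/4)^{n/2}.$$

*Selection.* Suppose that $b^1,\dots,b^t$ have been selected, where $t\ge0$. Let $u_t$ equal $q_if(b^i)$ at $b^i$ for $i\le t$, and 0 elsewhere. Put
$$\Phi_t=\sum_\alpha\cosh(\eta\,\hat u_t(\alpha)),\qquad\varphi_t=\frac1{\Phi_t}\sum_\alpha\sinh(\eta\,\hat u_t(\alpha))\,\chi_\alpha,$$
so that $\|\hat\varphi_t\|_1\le1$. If an unselected point $b$ satisfies $f(b)\varphi_t(b)\le\gamma$, select it as $b^{t+1}$. Otherwise stop, and put $T=t$.

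Consider one step, and write $a=\eta q_{t+1}/N$ and $\theta=f(b^{t+1})\varphi_t(b^{t+1})$. Each number $\eta\hat u_t(\alpha)$ increases by $af(b^{t+1})\chi_\alpha(b^{t+1})$, so
$$\Phi_{t+1}=\Phi_t(\cosh a+\theta\sinh a)\le\Phi_t\,e^{a\theta+a^2/2}\le\Phi_t\,e^{a\gamma+a^2/2}.$$
The first inequality is Hoeffding's lemma for a $\pm1$ variable of mean $\theta$. Since $\Phi_0=N$, lemma 4.2 yields
$$\eta\|\hat u_T\|_\infty\le\ln(2\Phi_T)\le\Lambda+\eta\gamma(3/2)^n+\tfrac12\eta^2(5/4)^n.$$
Dividing by $\eta$,
$$\|\hat u_T\|_\infty\le\gamma(3/2)^n+\Delta. \tag{7}$$

*The unselected points.* On the set $R$ of unselected points, $f\varphi_T>\gamma$. Let $W=\lfloor2\Lambda/\gamma^2\rfloor+1$. By lemma 2.1 and a union bound, some average of $W$ terms from $\{0\}\cup\{\pm\chi_\alpha\}$ differs from $\varphi_T$ by less than $\gamma$ everywhere. The sum $P_0$ of these terms is an integer polynomial, with $|P_0|\le W$ everywhere and $fP_0>0$ on $R$.

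*The selected points.* We take $P=P_0+\sum_{i\le T}x_iB_i$ with integers $x_i$, so that $P=P_0$ on $R$. The value $P(b^i)$ depends only on $x_i,\dots,x_T$. Once $x_T,\dots,x_{i+1}$ are fixed, it ranges over a coset of $q_i\mathbb Z$.

For $i=T,\dots,1$ in turn, choose $x_i$ so that $P(b^i)$ is an unbiased random rounding of $q_if(b^i)$ to one of its two neighbours in this coset. If $q_if(b^i)$ lies in the coset, no rounding is made. The error $e(b^i)=P(b^i)-q_if(b^i)$ has conditional mean 0, and $|e(b^i)|<q_i$. Hence $f(b^i)P(b^i)>0$, and $P$ sign-represents $f$ for every outcome.

Put $e=0$ on $R$. Each coefficient $\hat e(\alpha)=N^{-1}\sum_ie(b^i)\chi_\alpha(b^i)$ is a sum of martingale differences bounded by the numbers $q_i/N$. By lemma 4.2,
$$\Pr\big[\,|\hat e(\alpha)|\ge2\Delta\,\big]\le2\exp(-4\Lambda)<1/N.$$
So some outcome has $\|\hat e\|_\infty\le2\Delta$.

*The coefficients.* We have $P=P_0\mathbf 1_R+u_T+e$. By (3), the coefficients of the first term are at most $W$ in absolute value. With (7), this gives
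$$\|\hat P\|_\infty\le W+\gamma(3/2)^n+3\Delta. \tag{8}$$
Choose $\gamma^3=n(2/3)^n$. The first two terms are then $O(n^{1/3}(3/2)^{2n/3})$. The third is of smaller order, because $(5/4)^{1/2}<(3/2)^{2/3}$. △

**Remark 4.1** If zeros may also be prescribed, the exponent can be found exactly. Ask for an integer polynomial that is positive, zero or negative according to a given pattern $f:\mathbb B^n\to\{-1,0,+1\}$. The worst-case height is then between $\Omega(n^{-1/2}(3/2)^n)$ and $(3/2)^n$.

For the upper bound, list the points where $f\ne0$ and choose $P=\sum x_iB_i$ with $0<f(b^i)P(b^i)\le q_i$. Then $\|\hat P\|_\infty\le\mathbf E|P|\le(3/2)^n$.

For the lower bound, let $f$ be the indicator of the layer $A$ used for proposition 3.1. The proof of lemma 3.3 shows that $P\ge2^{n-d}$ on $A$, so $\hat P(\emptyset)\ge\rho$.

## 5 The height of almost all functions

Functions of large height are rare, and a small random perturbation removes the need for large coefficients. For $0<\varepsilon\le\frac12$, call a random Boolean function *$\varepsilon$-random* if its values are independent and each takes either sign with probability at least $\varepsilon$. The uniform distribution is the case $\varepsilon=\frac12$. Another example is any fixed function whose values are flipped independently with probability $\varepsilon$.

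**Proposition 5.1** For every $\varepsilon$ there is a constant $C_\varepsilon$, independent of $n$, such that an $\varepsilon$-random function has height at most $C_\varepsilon$, except with probability at most $(n+1)\exp(-\varepsilon N^{1/4}/256)$.

We first prove a dual statement.

**Lemma 5.2** For every $\varepsilon$ there is $\delta>0$ such that, except with the probability above, an $\varepsilon$-random $f$ has the following property: every real function $w$ with $fw\ge0$ and $\mathbf E|w|=1$ satisfies $\|\hat w\|_1>\delta\sqrt N$.

**Proof:** Let $\delta\le\frac12$ and $a=\delta\sqrt N$. For $j\ge0$, put
$$\lambda_j=2^{j-1},\qquad p_j=\tfrac18\,2^{-3j/2},\qquad k_j=\Big\lceil\frac{8a^2}{\lambda_j^2}\ln\frac8{\varepsilon p_j}\Big\rceil.$$
Call $j$ *admissible* if $\lambda_j\le a$. There are at most $n+1$ admissible indices. Each satisfies $p_jN\ge N^{1/4}/8$ and $k_j\le C_1\delta^2(j+1)4^{-j}N$, where $C_1$ depends only on $\varepsilon$.

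Let $\mathcal W_j$ be the set of averages of $k_j$ terms from $\{0\}\cup\{\pm a\chi_\alpha\}$. It has at most $\binom{2N+k_j}{k_j}$ members. If $\delta$ is small enough in terms of $\varepsilon$, then every admissible $j$ satisfies $k_j\le N$ and
$$\ln|\mathcal W_j|\le k_j\ln\frac{3eN}{k_j}\le C_2N\Big(\frac{k_j}N\Big)^{7/8}\le\frac{\varepsilon p_jN}{32}. \tag{9}$$
Here $C_2$ is absolute, and the last step uses $(j+1)^{7/8}2^{-7j/4}=O(2^{-3j/2})$.

For $w'\in\mathcal W_j$, let $S=\{b:|w'(b)|\ge\lambda_j/2\}$. Say that $w'$ *predicts* $f$ if $|S|\ge p_jN/2$ and $f$ differs from $\operatorname{sgn}w'$ on at most $\varepsilon|S|/2$ points of $S$. For a fixed $w'$ with $|S|\ge p_jN/2$, Chernoff's bound shows that this happens with probability at most $e^{-\varepsilon|S|/8}\le e^{-\varepsilon p_jN/16}$. By (9), except with the stated probability, no member of any $\mathcal W_j$ with $j$ admissible predicts $f$.

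Suppose now that $fw\ge0$, $\mathbf E|w|=1$ and $\|\hat w\|_1\le a$. We have
$$1=\mathbf E|w|\le\tfrac12+\sum_{j\ge0}2^j\Pr_b\big[|w(b)|\ge\lambda_j\big],\qquad\text{while}\qquad\sum_{j\ge0}2^jp_j<\tfrac12.$$
So for some $j$, at least $p_jN$ points satisfy $|w|\ge\lambda_j$. This $j$ is admissible, because $|w|\le a$.

By lemma 2.1, some $w'\in\mathcal W_j$ satisfies $|w'-w|<\lambda_j/2$ outside an exceptional set of at most $\varepsilon p_jN/4$ points. Its set $S$ then has at least $p_jN/2$ points. At every non-exceptional point of $S$, the value of $w$ is non-zero and has the sign of $w'$, so $f=\operatorname{sgn}w'$ there. Since $\varepsilon p_jN/4\le\varepsilon|S|/2$, the function $w'$ predicts $f$, which has been excluded. △

Proposition 5.1 now follows by duality and rounding.

**Proof:** Let $f$ have the property of lemma 5.2. For a probability distribution $\nu$ on $\mathbb B^n$, the function $w=N\nu f$ satisfies $fw\ge0$ and $\mathbf E|w|=1$. Therefore
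$$\max_{\|\hat u\|_\infty\le1}\ \sum_b\nu(b)f(b)u(b)=\|\hat w\|_1>\delta\sqrt N.$$
By the minimax theorem, a single real polynomial $u$ with $\|\hat u\|_\infty\le1$ satisfies $fu\ge\delta\sqrt N$ everywhere.

Round the coefficients of $(K+1)u/\delta$ by proposition 2.2. The values change by at most $K\sqrt N$, so all the signs are kept. The resulting integer coefficients are at most $(K+1)/\delta+1$ in absolute value. △

## 6 Discussion

A majority vote among parities is universal only if some parities may vote exponentially many times. A bounded number of votes is nevertheless enough for almost every function, and for a small random perturbation of any function. The obstruction found here comes from irregular behaviour on a thin set, surrounded by a very regular sign pattern.

We have not determined the exact exponent in (2). The gap comes from the term $W\approx\gamma^{-2}$ in (8): a term of order $\gamma^{-1}$ would match the lower bound, up to polynomial factors. We do not know whether this replacement is possible. It is also open whether an explicit function has exponential height, since proposition 3.6 gives only a polynomial bound.

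By the computations reported in [12] and by corollary 3.4, the smallest counterexample to Mayoraz's question has between 6 and 37 arguments. Finally, our proof of proposition 5.1 gives a constant far above 1, which leaves the following form of the question:

> Is *almost* every Boolean function a majority of distinct parities?
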